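# The Cost of a Clarke Subgradient: Sharp Limits of Gaussian Smoothing and Zeroth-Order Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how hard it is to estimate one Clarke subgradient of a non-convex 1-Lipschitz function on $\mathbb R^d$ from function values. The estimate must lie within $\varepsilon$ of the Clarke subdifferential at some point of the unit ball. First, we show that Gaussian smoothing at a random point and a random scale achieves this for every such function, and we find how small the smoothing parameter $\lambda$ has to be. In each fixed dimension $d\ge6$, it is necessary and sufficient that $\ln(1/\lambda)$ reach the order $\varepsilon^{-\lfloor d/2\rfloor}$. For each fixed $\varepsilon<1$, it is necessary and sufficient that $\ln\ln(1/\lambda)$ reach the order $d$. Second, we show that the obstruction applies to all algorithms. Any fixed improvement on the trivial estimate $0$ takes exponentially many noisy evaluations, even at noise level $\exp(-e^{cd})$, whereas $O(d)$ evaluations suffice below noise level $\exp(-e^{Cd})$. The upper bound rests on a linking argument. The lower bounds rest on functions that are almost zero at most points and yet have no small subgradient anywhere in the ball.

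## I. Introduction

Consider the problem
$$\min_{x\in\mathcal X} f(x)=\mathbb E[F(x,\zeta)],$$
where $\mathcal X\subset\mathbb R^d$ is compact and convex, $f$ is Lipschitz, and only the noisy values $F(x,\zeta)$ can be observed. First-order optimality is expressed through the Clarke subdifferential $\partial f$ [2]. A zeroth-order method typically works instead with the gradient of the Gaussian smoothing $f_\lambda(x)=\mathbb E f(x+\lambda U)$, where $U\sim\mathcal N(0,I)$ [3].

Paul and Bhatnagar [1] ask whether $\nabla f_\lambda$ approximates a Clarke subgradient, and they build a two time-scale method on this approximation. They prove that $\operatorname{dist}(\nabla f_\lambda(x),\partial f(x))\to0$ at each fixed $x$. Limit relations of this kind also appear in [4]. Lemma 1 of [1] further asserts that the convergence is uniform in $x$, but this is not correct. For $f(x)=|x|$ we have $f_\lambda'(\lambda)\approx0.68$ and $\partial f(\lambda)=\{1\}$ for every $\lambda$. A uniform guarantee must therefore allow subgradients at nearby points.

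Such guarantees are known in two settings. For convex functions, Lee, Sidford and Vempala [5] obtain an approximate subgradient from $O(d)$ evaluations with inverse polynomial error. For general Lipschitz functions, smoothing over a ball produces a *convex combination* of nearby subgradients, that is, a Goldstein subgradient [6]. This leads to polynomial bounds for Goldstein stationarity [6], [7], [8]. As [1] stresses, that notion is weaker than Clarke stationarity.

The hardness results of [9], [10] concern the search for a stationary point, and they grant the algorithm a subgradient at every query. They leave open what the subgradient itself costs. We therefore study two questions: 1) how small must $\lambda$ be before $\nabla f_\lambda$ is close to an actual Clarke subgradient, and 2) can any other use of noisy function values do better?

The closest earlier result is the quantitative differentiation theorem of Hytönen and Naor [12], which builds on Dorronsoro [11]. It shows that $f$ is close to the first-order Taylor polynomial of $f_\lambda$ at most locations and scales. Together with Ekeland's principle, it implies that $\ln(1/\lambda)=\varepsilon^{-O(d)}$ is enough for $\varepsilon\le1/2$. Our upper bound for fixed $\varepsilon$ is thus essentially theirs, and we use their heat-flow energy method. The sharp exponent comes from combining that method with linking [13] and with pseudo-gradient flows for Lipschitz functions [14]. Our high-dimensional construction borrows the logarithmic rotation of John [15] and the idea of successively finer oscillations from Nash [16]. To our knowledge, the exponent and the lower bounds are new.

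Our contributions are the following.

1. We give a uniform approximation theorem for Gaussian smoothing. The required value of $\ln(1/\lambda)$ is $\Theta(\varepsilon^{-\lfloor d/2\rfloor})$ for fixed $d\ge6$, and $e^{\Theta(d)}$ for fixed $\varepsilon\in(0,1)$.
2. We prove that estimating a Clarke subgradient takes $e^{\Theta(d)}$ noisy evaluations at every fixed nontrivial accuracy. The cost drops to $O(d)$ only when the noise is doubly exponentially small.
3. We show that every function with a small enough Lipschitz constant is indistinguishable, for exponentially many evaluations, from one with no approximately stationary point in the ball.

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $B(x,r)$ for the closed ball, and $\operatorname{med}$ for the median of an odd number of reals. Throughout, $U\sim\mathcal N(0,I)$ is independent of all other variables, and
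$$q=\lfloor d/2\rfloor .$$
Unless stated otherwise, $C$ is an absolute constant, while $c_d$ and $C_d$ depend only on $d$. Their values may change from line to line.

The set $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$, where any null set of points may be discarded. The map $\partial f$ is upper semicontinuous with compact convex values, and $\partial(f+h)\subset\partial f+\partial h$ [2]. For 1-Lipschitz $f$ we use the standard facts $|f_\lambda-f|\le\lambda\sqrt d$, $\|\nabla f_\lambda\|\le1$, $\frac{d}{d\lambda}f_\lambda=\lambda\Delta f_\lambda$, and
$$\nabla f_\lambda(x)=\mathbb E\Big[\frac{f(x+\lambda U)-f(x-\lambda U)}{2\lambda}\,U\Big].\tag{1}$$
The vector inside this expectation has norm at most $\|U\|^2$.

## III. Zeroth-Order Estimation of Clarke Subgradients

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is 1-Lipschitz.

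**Assumption 2.** A query at any $x\in\mathbb R^d$ returns $F(x,\zeta)=f(x)+\sigma\zeta$, where $\zeta\sim\mathcal N(0,1)$ is drawn afresh for each query.

Define
$$\mathcal D(f)=\bigcup_{\|z\|\le1}\partial f(z).$$
A vector $g$ is *$\varepsilon$-accurate* for $f$ if $\operatorname{dist}(g,\mathcal D(f))\le\varepsilon$. The vector $0$ is always 1-accurate, so the range of interest is $\varepsilon\in(0,1)$.

A *smoothing rule* is a random pair $(Y,\lambda)\in\mathbb R^d\times(0,\infty)$ whose law does not depend on $f$. It has *depth* $\Lambda\ge0$ if $\lambda\ge e^{-\Lambda}$ almost surely. Let $\Lambda(d,\varepsilon)$ be the infimum of the depths of rules such that, for every $f$, the vector $\nabla f_\lambda(Y)$ is $\varepsilon$-accurate with probability at least $2/3$. By (1), $\nabla f_\lambda(Y)$ is the conditional mean of the estimator used in [1],
$$\tilde g=\frac{F(Y+\lambda U,\zeta^1)-F(Y-\lambda U,\zeta^2)}{2\lambda}\,U.\tag{2}$$

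Let $n(d,\varepsilon,\sigma)$ be the least $n\ge1$ for which some randomized adaptive algorithm with $n$ queries returns, for every $f$, an $\varepsilon$-accurate vector with probability at least $2/3$.

**Remark 1.** An $L$-Lipschitz function and a ball $B(x,\delta)$ reduce to this setting through $z\mapsto f(x+\delta z)/(L\delta)$. The parameters become $\varepsilon/L$, $\lambda/\delta$ and $\sigma/(L\delta)$. The estimate may match a subgradient at any point of the ball, and that point need not be identified. This makes the lower bounds stronger. The Goldstein subdifferential is the convex hull of $\mathcal D(f)$.

## IV. Sharp Bounds on the Smoothing Parameter

**Theorem 1.**

(a) For all $d\ge6$ and $\varepsilon\in(0,1)$, we have $\Lambda(d,\varepsilon)\le(C/\varepsilon)^{\lfloor d/2\rfloor}$.

(b) For each $d\ge6$ and all sufficiently small $\varepsilon$, we have $\Lambda(d,\varepsilon)\ge c_d\,\varepsilon^{-\lfloor d/2\rfloor}$.

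(c) For each $\varepsilon\in(0,1)$ there is $c>0$ such that $\Lambda(d,\varepsilon)\ge e^{cd}$ for all large $d$.

Each part rests on a proposition, proved in one of the next three subsections.

### A. Properties of the Smoothed Gradient at a Random Scale

**Proposition 1.** Let $d\ge6$ and $\varepsilon,p\in(0,1)$. Put $s=\sqrt{p/(8d)}$ and $T=(C_0/\varepsilon)^q/p$, where $C_0$ is a large absolute constant. Let $Y\sim\mathcal N(0,s^2I)$ and $\lambda=(\varepsilon s/10)e^{-\xi}$, where $\xi$ is uniform on $[0,T]$ and independent of $Y$. For every 1-Lipschitz $f$, with probability at least $1-p$ there is $z\in B(0,1)$ such that
$$\|z-Y\|\le5\sqrt d\,\lambda/\varepsilon,\qquad\operatorname{dist}(\nabla f_\lambda(Y),\partial f(z))\le\varepsilon .$$

The proof uses two lemmas. The first shows that a function has a small subgradient if it is nearly constant on a certain set of dimension only $q$. Write points of $\mathbb R^d$ as $(u,t,v)\in\mathbb R^q\times\mathbb R\times\mathbb R^{d-q-1}$, and put
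$$S_1=\{(u,t,0):\|u\|^2+t^2=1\},\qquad S_2=\{(0,t,v):(t-1)^2+\|v\|^2=1\}.$$
Both spheres have dimension at most $q$, and $S=S_1\cup S_2$ lies in $B(0,2)$.

**Lemma 1.** Let $h$ be 2-Lipschitz on $\mathbb R^d$, let $\varepsilon\in(0,1)$, and suppose that $|h|\le\varepsilon/8$ on $S$. Then $\operatorname{dist}(0,\partial h(z))\le\varepsilon$ for some $z\in B(0,5/\varepsilon)$.

*Proof.* Suppose not. For $z$ in this ball, let $\nu_z$ be the unit vector along the shortest element of $\partial h(z)$. Then $\langle g,\nu_z\rangle>\varepsilon$ for all $g\in\partial h(z)$. By upper semicontinuity, the same inequality holds for subgradients at points near $z$. A partition of unity gives a smooth vector field $\nu$ with $\|\nu\|\le1$ and $\langle g,\nu(z)\rangle\ge\varepsilon$ for all $z\in B(0,5/\varepsilon)$ and $g\in\partial h(z)$.

Let $\Phi_t$ be the flow of $\nu$. Trajectories starting in $B(0,2)$ remain in $B(0,5/\varepsilon)$ for $|t|\le3/\varepsilon$. Along them, $h$ increases at rate at least $\varepsilon$.

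For continuous maps $\gamma_i:S_i\to\mathbb R^d$ with disjoint images, the linking number is the degree of
$$(a,b)\mapsto\frac{\gamma_1(a)-\gamma_2(b)}{\|\gamma_1(a)-\gamma_2(b)\|}$$
as a map from $S_1\times S_2$ to the unit sphere. It is invariant under homotopies that keep the images disjoint, and it vanishes when $\gamma_1$ is constant. For the two inclusions it equals $\pm1$, because $S_2$ crosses the disc $D=\operatorname{conv}S_1$ exactly once and transversally, at the origin.

Deform the inclusions into $\Phi_{-t}|_{S_1}$ and $\Phi_{\min(t,1/4)}|_{S_2}$, for $0\le t\le3/\varepsilon$. The squared distance between $(u,a,0)\in S_1$ and $(0,b,v)\in S_2$ is $1+2b(1-a)\ge1$, so the images are disjoint for $t\le1/4$. For $t\ge1/4$ they are disjoint because $h<0$ on the first and $h>0$ on the second.

Finally, $h<3$ on $D$, so $h<0$ on $\Phi_{-3/\varepsilon}(D)$. The first map can be contracted to a point inside this set without meeting the second image. The linking number is therefore zero, a contradiction. ∎

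For $(Y,\lambda)$ as in Proposition 1, put
$$r=\lambda\sqrt d,\qquad h(z)=f(z)-f_\lambda(Y)-\langle\nabla f_\lambda(Y),z-Y\rangle .\tag{3}$$

**Lemma 2.** For every $T>0$,
$$\mathbb P\Big(\sup_{Y+rS}|h|>\varepsilon r/8\Big)\le\frac{(C/\varepsilon)^q}{T}.$$

*Proof.* **Step 1: An energy bound.** For $0<\mu<4s$, define
$$H(z,\mu)=\mu\|\nabla^2f_\mu(z)\|_F,\qquad\mathcal E(\mu)=\mathbb E\,H\big(\sqrt{16s^2-\mu^2}\,U,\mu\big)^2 .$$
Let $w=\nabla f_\mu$, with $w$ and its derivatives evaluated at $\sqrt{16s^2-\mu^2}\,U$. The heat equation gives
$$\frac{d}{d\mu}\mathbb E\|w\|^2=\mu\,\mathbb E\big[2\langle w,\Delta w\rangle-\Delta\|w\|^2\big]=-\frac{2\mathcal E(\mu)}{\mu}.$$
Since $\|w\|\le1$, we obtain $\int_0^{4s}\mathcal E(\mu)\,d\mu/\mu\le1/2$. As $\ln\lambda$ is uniform on an interval of length $T$,
$$\mathbb E\,\mathcal E(\theta\lambda/2)\le\frac1{2T}\qquad(0<\theta\le1).\tag{4}$$

**Step 2: Suprema over small balls.** Suppose that $\|c\|\le4\tau\sqrt d$ and $\sqrt2\,\tau\le\tau'\le4\tau$. Then the density of $\mathcal N(c,\tau^2I)$ is at most $(4e^8)^d$ times that of $\mathcal N(0,\tau'^2I)$. This follows from $\|x-c\|^2\ge\|x\|^2/2-\|c\|^2$.

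We have $\nabla^2f_\mu(z)=\mathbb E\nabla^2f_{\mu/2}(z+\frac{\sqrt3}2\mu U)$. Jensen's inequality and the density comparison give, for every $y$,
$$\sup_{z\in B(y,2\mu\sqrt d)}H(z,\mu)^2\le C^d\,\mathbb E\,H(y+2\mu U,\mu/2)^2 .$$
Take $y=Y+c$, with fixed $\|c\|\le2s\sqrt d$ and $\mu\le s$. Then $Y+c+2\mu U$ has law $\mathcal N(c,(s^2+4\mu^2)I)$. A second comparison, with $\tau'^2=16s^2-\mu^2/4$, yields
$$\mathbb E\sup_{z\in B(Y+c,2\mu\sqrt d)}H(z,\mu)^2\le C^d\,\mathcal E(\mu/2).\tag{5}$$

**Step 3: Summing over scales.** Let
$$A(\theta)=\sup_{Y+rS}H(\cdot,\theta\lambda),\qquad A_0=\sup_{B(Y,2r)}H(\cdot,\lambda).$$
By volume comparison, a unit sphere of dimension $k$ is covered by at most $2(k+1)(3/\theta)^k$ balls of radius $\theta\le1$ centered on it. Hence $rS$ is covered by $C^d\theta^{-q}$ balls of radius $\theta\lambda\sqrt d$ centered in $rS$. Apply (5) conditionally on $\lambda$, and then apply (4). This gives
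$$\mathbb EA(\theta)^2\le C^d\theta^{-q}/T,\qquad\mathbb EA_0^2\le C^d/T .$$

Put $\theta_0=\varepsilon/16$. Split $h$ into $f-f_{\theta_0\lambda}$, $f_{\theta_0\lambda}-f_\lambda$, and the Taylor remainder of $f_\lambda$ at $Y$. Since $|\frac d{d\mu}f_\mu|\le\sqrt d\,H(\cdot,\mu)$, we get
$$\sup_{Y+rS}|h|\le r(\theta_0+Z),\qquad Z=\int_{\theta_0}^1A(\theta)\,d\theta+2\sqrt d\,A_0 .$$
Because $q\ge3$, Minkowski's inequality gives $(\mathbb EZ^2)^{1/2}\le C^dT^{-1/2}\theta_0^{1-q/2}$. Therefore $\mathbb P(Z>\theta_0)\le C^d\theta_0^{-q}/T$. The lemma follows since $d\le3q$. ∎

*Proof of Proposition 1.* Markov's inequality gives $\mathbb P(\|Y\|>1/2)\le p/2$. By Lemma 2, for large $C_0$ the event
$$\|Y\|\le1/2,\qquad\sup_{Y+rS}|h|\le\varepsilon r/8\tag{6}$$
has probability at least $1-p$. On this event, apply Lemma 1 to the 2-Lipschitz function $x\mapsto h(Y+rx)/r$. We obtain $z$ with $\|z-Y\|\le5r/\varepsilon\le1/2$ such that $\partial h(z)=\partial f(z)-\nabla f_\lambda(Y)$ contains a vector of norm at most $\varepsilon$. ∎

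### B. A Hard Function in Fixed Dimension

**Proposition 2.** Fix $d\ge6$. For all sufficiently small $\varepsilon$ and every integer $N\ge1$, there is a random piecewise affine 1-Lipschitz function $W$ on $\mathbb R^d$ such that:

(i) $\mathbb P(|W(x)|>e^{-N})\le C_dN\varepsilon^q$ for every $x$;

(ii) $\mathbb P(\operatorname{dist}(0,\mathcal D(W))\le2\varepsilon)\le C_d\varepsilon^q$;

(iii) $\mathbb P(\|\nabla W_\lambda(y)\|>\varepsilon)\le C_d\big(N\varepsilon^q+\varepsilon\ln(1/\varepsilon)\big)$ for every $y$ and every $\lambda\ge\varepsilon^{-2}e^{-N}$.

The building block is a median of $2q-1$ zigzag functions of distinct coordinates. Such a median is large only when $q$ of the zigzags are large. We pass to finer scales by replacing one zigzag at a time, and we arrange that two zigzags of the same coordinate are never active at the same point.

*Proof.* Put $m=2q-1\le d-1$ and $\alpha=9\sqrt d\,\varepsilon<1$. For $j\in\mathbb Z$, put $t_j=20^{-j}$ and $\bar t_j=t_{j-m}$. Index the coordinates by $0,\dots,d-1$.

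**Step 1: The zigzags.** For $0\le k<k'$ with $k\equiv k'\pmod d$, let $I_{k,k'}$ be the union of the intervals
$$\sum_{l=j}^{j'-2}\pm t_l+[-4t_{j'-1},\,4t_{j'-1}]\tag{7}$$
over all signs, all $k-m<j\le k$, and all $k'-m<j'\le k'$. Since $m\le d-1$, we always have $j'\ge j+2$, so the sum is nonempty. There are at most $m^22^{k'-k+m}$ intervals, each of length at most $8\bar t_{k'}$. All their points have absolute value between $t_k/2$ and $2\bar t_k$.

We define functions $b_0,b_1,\dots$ recursively on a circle of length $1/\alpha$. Let $E_k$ consist of $20^k$ equally spaced points together with the sets $b_i^{-1}(I_{i,k})$, for $0\le i<k$ and $i\equiv k\pmod d$. Set $b_k=5\bar t_k$ on $E_k$.

A complementary arc of $E_k$ has some length $2\ell\le t_k/\alpha$. If $\ell\le10\bar t_k$, set $b_k=5\bar t_k$ on it. Otherwise, make $b_k$ symmetric about the midpoint of the arc. On the first half, let it descend from $5\bar t_k$ to $-5\bar t_k$ in three affine pieces with slopes $-1,-\alpha,-1$. The middle piece has length $(\ell-10\bar t_k)/(1-\alpha)\le\ell$ and vanishes at its center. On that piece, $|b_k|\le t_k/4$.

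Each monotone branch of $b_i$ has slope $\pm1$ at the levels in $I_{i,k}$. By induction, $E_k$ is thus a union of $n_k$ points and arcs of length at most $8\bar t_k$, the function $b_k$ has at most $2n_k$ monotone branches, and
$$n_k\le20^k+\sum_{1\le a\le k/d}2n_{k-ad}\,m^22^{ad+m}.$$
Since $8m^22^m10^{-d}\le1$, induction gives $n_k\le2\cdot20^k$. Outside the middle pieces, the circle has total length at most $28\bar t_kn_k\le56\cdot20^m$. Thus $b_k$ is piecewise affine and 1-Lipschitz, and it has the following two properties.

- **(Z1)** Near any point where $|b_k|\le4\bar t_k$, it is monotone with slopes of absolute value at least $\alpha$.
- **(Z2)** The set $\{|b_k|>t_k/4\}$ occupies at most a fraction $C_d\varepsilon$ of the circle.

**Step 2: The function.** Extend $b_k$ periodically and put
$$B_k(x)=b_k(x_{k\bmod d}),\qquad P_j=\operatorname{med}(B_j,\dots,B_{j+m-1}).$$
Let $w_j(y)=\max\{0,\min\{t_j,(4t_j-|y|)/2\}\}$. This equals $t_j$ for $|y|\le2t_j$ and vanishes for $|y|\ge4t_j$. Define $V_0=P_0$ and
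$$V_{j+1}=\operatorname{med}\big(P_{j+1},\;V_j-w_j(V_j),\;V_j+w_j(V_j)\big).$$
Finally, let $W(x)=\frac23V_N(x+X)$, where $X$ is uniform on $[0,1/\alpha]^d$.

We will use the following observation.

- **(F)** If $|y|\ge2t_l$ and $|y'-y|\le t_l$, then $|y'|\ge t_l>4t_{l+1}$. Hence every $w_{l'}$ with $l'>l$ vanishes near $y'$.

**Step 3: Absence of small subgradients.** Consider tuples $(j,k,s_j,\dots,s_{N-1})$ with $0\le j\le N$, $j\le k<j+m$ and $s_l=\pm1$. Call such a tuple a *chain at $x$* if
$$V_j(x)=B_k(x),\qquad V_{l+1}(x)=V_l(x)+s_lw_l(V_l(x))\quad(j\le l<N),$$
and, when $j\ge1$, also $|V_{j-1}(x)|\le4t_{j-1}$.

Every $x$ has a chain. To see this, let $j\le N$ be the largest index at which $V_j(x)$ differs from both numbers $V_{j-1}(x)\pm w_{j-1}(V_{j-1}(x))$, or let $j=0$ if there is none. Then $V_j(x)=P_j(x)$, and $w_{j-1}(V_{j-1}(x))>0$ if $j\ge1$.

Being a chain is a closed condition on $x$, and there are finitely many tuples. So every chain at a point sufficiently near $x$ is also a chain at $x$. Near $x$, the function $V_N$ therefore agrees at each point with one of the functions $\psi\circ B_k$ given by the chains at $x$. Here $\psi$ is the composition of the maps $y\mapsto y+s_lw_l(y)$. Consequently, $\nabla V_N$ equals the gradient of one of these functions almost everywhere near $x$.

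By (F), at most one factor in the derivative of $\psi$ differs from 1. The slopes of $\psi$ thus lie in $[1/2,3/2]$. In particular, $W$ is 1-Lipschitz.

Now suppose that $|P_0(x)|\le2$. Every chain at $x$ satisfies
$$|B_k(x)|\le4\bar t_k.\tag{8}$$
For $j=0$ this is immediate. For $j\ge1$ it follows from $|V_j(x)|\le|V_{j-1}(x)|+w_{j-1}(V_{j-1}(x))\le4t_{j-1}$.

We claim that two chains $(j,k,\dots)$ and $(j',k',\dots)$ at $x$ cannot have $k<k'$ and $k\equiv k'\pmod d$. Otherwise $j'\ge j+2$ and $|V_{j'-1}(x)|\le4t_{j'-1}$. By (F), this forces $|V_l(x)|<2t_l$ for $j\le l\le j'-2$. The first chain then gives $V_{l+1}(x)=V_l(x)\pm t_l$ for these $l$, so $B_k(x)$ lies in one of the intervals (7). By the definition of $E_{k'}$, we get $B_{k'}(x)=5\bar t_{k'}$. This contradicts (8).

Thus the chains at $x$ involve at most one zigzag in each coordinate $i$. By (8) and (Z1), that zigzag is monotone near $x_i$. Let $\eta_i=\pm1$ be its direction, and put $\eta_i=0$ for unused coordinates. Then $\langle\nabla V_N,\eta\rangle\ge\alpha/2$ almost everywhere near $x$. Hence
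$$\operatorname{dist}(0,\partial V_N(x))\ge\frac{\alpha}{2\sqrt d}=\frac92\varepsilon\qquad\text{whenever }|P_0(x)|\le2.\tag{9}$$

**Step 4: Small values.** The $m$ zigzags in $P_j$ use distinct coordinates. If $|P_j|>t_j/4$, at least $q$ of them satisfy $|B_k|>t_k/4$. By independence and (Z2),
$$\mathbb P(|P_j(x+X)|>t_j/4)\le C_d\varepsilon^q\qquad\text{for all }x\text{ and }j.\tag{10}$$
Let $J\le N$, and suppose that $|P_j|\le t_j/2$ at some point for all $j\le J$. Induction gives $V_j=P_j$ there for all $j\le J$, and therefore
$$|V_N|\le t_J/2+\sum_{l\ge J}t_l\le2t_J\tag{11}$$
at that point. Taking $J=N$ proves (i). Since $P_0$ is 1-Lipschitz, (9) and (10) prove (ii).

For (iii), let $J\in\{0,\dots,N\}$ be the least index with $t_J\le\varepsilon^2\lambda$. Let $\mathcal G$ be the event that $|P_j(y+X)|\le t_j/4$ for all $j\le N$. Its complement has probability at most $C_dN\varepsilon^q$.

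Fix $x\in B(y,\lambda/\varepsilon)$. On $\mathcal G$, we have $|P_j(x+X)|\le t_j/2$ whenever $t_j\ge4\lambda/\varepsilon$. This leaves at most $C\ln(1/\varepsilon)$ indices $j\le J$. By (10) and (11),
$$\mathbb P\big(\mathcal G\cap\{|W(x)|>2\varepsilon^2\lambda\}\big)\le C_d\varepsilon^q\ln(1/\varepsilon).$$
Inserting this into (1) gives
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\nabla W_\lambda(y)\|\big]\le2\varepsilon^2\sqrt d+C_d\varepsilon^q\ln(1/\varepsilon)+\mathbb E\big[\|U\|^2\mathbf 1_{\|U\|>1/\varepsilon}\big]\le C_d\varepsilon^2\ln(1/\varepsilon).$$
Markov's inequality proves (iii). ∎

### C. A Hard Function in High Dimension

In high dimension, the hidden subgradients can have almost the largest possible norm.

**Proposition 3.** For each $\varepsilon\in(0,1)$ there are $c_0>0$ and $d_0$ with the following property. For all $d\ge d_0$ and all integers $N\ge1$, there is a random 1-Lipschitz function $W$ on $\mathbb R^d$ such that:

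(i) $\mathbb P(|W(x)|>e^{-N})\le Ne^{-c_0d}$ for every $x\in\mathbb R^d$;

(ii) $\mathbb P(\operatorname{dist}(g,\mathcal D(W))\le\varepsilon)\le e^{-c_0d}$ for every $g\in\mathbb R^d$.

By concentration of measure, a normalized sum of many one-dimensional waves typically has a tiny value and a gradient of norm almost one. Where two such sums in disjoint variables are both typical, we rotate the coarser one into the finer one. The regions of rotation are nested so that their errors do not accumulate.

*Proof.* Set
$$\gamma=\frac{1-\varepsilon}6,\quad K=e^{7/\gamma},\quad M=4K,\quad\rho_j=\frac{M^{-j}}\gamma,\quad a_j=\frac{\gamma\rho_j}{KM},\quad m=\Big\lfloor\frac{\gamma d}8\Big\rfloor .$$

**Step 1: The waves.** Choose a periodic $C^1$ function $\varphi$ of mean zero such that $|\varphi'|\le1$, $\varphi'$ is 1-Lipschitz, and the mean of $\varphi'^2$ is at least $1-\gamma$. A triangular wave with a long period and rounded corners will do. Let $\omega_{j,i}$ be independent and uniform over one period. For $x=(u,v)\in\mathbb R^m\times\mathbb R^m$, define
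$$P_j(x)=\frac{\rho_j}m\sum_{i=1}^m\varphi\Big(\frac{\sqrt m\,z_i}{\rho_j}+\omega_{j,i}\Big),$$
where $z=u$ for even $j$ and $z=v$ for odd $j$. Then $\|\nabla P_j\|\le1$, the map $\nabla P_j$ is $\rho_j^{-1}$-Lipschitz, and $\nabla P_j\perp\nabla P_{j+1}$. Hence
$$G_j=|P_j|+\rho_j\max\{0,\,1-\gamma-\|\nabla P_j\|\}$$
is 2-Lipschitz.

For fixed $x$, both $P_j(x)/\rho_j$ and $\|\nabla P_j(x)\|^2$ are averages of $m$ independent bounded variables. Their means are $0$ and at least $1-\gamma>(1-\gamma)^2$, respectively. Hoeffding's inequality gives $c_1=c_1(\varepsilon)>0$ such that
$$\mathbb P\big(|P_j(x)|>a_j/4\ \text{ or }\ \|\nabla P_j(x)\|<1-\gamma\big)\le3e^{-c_1m}.\tag{12}$$

**Step 2: Nested rotations.** Define the 4-Lipschitz functions
$$R_0=G_0+G_1,\qquad R_j=\max\{G_j+G_{j+1},\;R_{j-1}-a_{j-1}/2\}.$$
Let $\Omega_j=\{R_j\le Ka_j\}$, which is closed, and $O_j=\{R_j<a_j\}$, which is open. Put $O_{-1}=\mathbb R^{2m}$. For $j\ge1$ we have $R_{j-1}\le a_{j-1}/2+Ka_j=3a_{j-1}/4$ on $\Omega_j$. Hence
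$$O_j\subset\Omega_j\subset O_{j-1}.$$

Let $\theta_j=\pi/2$ on $O_j$, let $\theta_j=0$ outside $\Omega_j$, and in between let
$$\theta_j=\frac\pi2\Big(1-\frac{\ln(R_j/a_j)}{\ln K}\Big).$$
The Lipschitz function $T_j=P_j\cos\theta_j+P_{j+1}\sin\theta_j$ equals $P_{j+1}$ on $O_j$ and $P_j$ outside $\Omega_j$. Put $V_0=P_0$. Let $V_{j+1}=T_j$ on $\Omega_j$ and $V_{j+1}=V_j$ elsewhere.

By induction, $V_j=P_j$ and $V_{j+1}=T_j$ throughout the open set $O_{j-1}$. This describes $V_N$ locally. If $x\notin\Omega_0$, then $V_N=P_0$ near $x$. Otherwise $V_N=T_j$ near $x$, where $j<N$ is the largest index with $x\in\Omega_j$.

**Step 3: The subgradients.** Almost everywhere,
$$\nabla T_j=\cos\theta_j\,\nabla P_j+\sin\theta_j\,\nabla P_{j+1}+(P_{j+1}\cos\theta_j-P_j\sin\theta_j)\nabla\theta_j .$$
The coefficient of $\nabla\theta_j$ has absolute value at most $R_j$, and $R_j\|\nabla\theta_j\|\le2\pi/\ln K\le\gamma$. The first two terms are continuous, so
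$$\partial T_j\subset\cos\theta_j\,\nabla P_j+\sin\theta_j\,\nabla P_{j+1}+B(0,\gamma).$$

On $\Omega_j$ we have $G_j,G_{j+1}\le Ka_j=\gamma\rho_{j+1}$. The orthogonal vectors $\nabla P_j$ and $\nabla P_{j+1}$ thus have norms in $[1-2\gamma,1]$ there. It follows that every subgradient of $V_N$ on $\Omega_0$ has norm in $[1-3\gamma,1+\gamma]$. In particular, $V_N$ is $(1+\gamma)$-Lipschitz on $\mathbb R^{2m}$.

Outside $\Omega_0$ the gradient is $\nabla P_0$, which is $\gamma$-Lipschitz. Therefore
$$\|\nabla P_0(0)\|\ge1-\gamma\quad\Longrightarrow\quad\operatorname{dist}(0,\mathcal D(V_N))\ge1-3\gamma.\tag{13}$$

**Step 4: Small values and a random subspace.** Suppose that $G_j(x)\le a_j/4$ for all $j\le N$. Induction gives $R_j(x)\le a_j/2$ for all $j<N$. Thus $x\in O_{N-1}$ and $|V_N(x)|=|P_N(x)|\le a_N/4\le e^{-N}$. By (12), the supposition fails with probability at most $3(N+1)e^{-c_1m}$.

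Let $Q$ consist of the first $2m$ rows of an independent, uniformly distributed orthogonal $d\times d$ matrix. Put
$$W(x)=\frac{V_N(Qx)}{1+\gamma}.$$
Conditioning on $Q$ proves (i).

For (ii), fix $g$. The random projection bound [17, Lemma 2.2] gives
$$\mathbb P\big(\|Qg\|^2>4(2m/d)\|g\|^2\big)\le e^{-m}.$$
So, outside an event of probability $e^{-m}+3e^{-c_1m}$, we have both $\|Qg\|^2\le\gamma\|g\|^2$ and the premise of (13). Every $w\in\mathcal D(W)$ then lies in the row space of $Q$ and has norm at least $(1-3\gamma)/(1+\gamma)$. Hence
$$\|g-w\|^2\ge\|g\|^2-2\sqrt\gamma\,\|g\|\|w\|+\|w\|^2\ge(1-\gamma)\|w\|^2 .$$
This gives $\|g-w\|\ge1-5\gamma>\varepsilon$. ∎

**Proof of Theorem 1.** Part (a) is Proposition 1 with $p=1/3$.

For the lower bounds, we take $W$ independent of the rule $(Y,\lambda)$. If the success probability averaged over $W$ is less than $2/3$, then the rule fails on some realization of $W$.

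For (b), use Proposition 2 with $N=\lfloor c_d\varepsilon^{-q}\rfloor$. A rule of depth at most $N-2\ln(1/\varepsilon)$ satisfies the condition on $\lambda$ in (iii). It can succeed only if $\|\nabla W_\lambda(Y)\|>\varepsilon$ or $\operatorname{dist}(0,\mathcal D(W))\le2\varepsilon$. For small $c_d$ and $\varepsilon$, these events have total probability less than $2/3$.

For (c), use Proposition 3 with accuracy $(1+\varepsilon)/2$. Take $c=c_0/5$ and $N=\lceil2e^{cd}\rceil$. If the rule has depth at most $e^{cd}$, then (1) and property (i) give
$$\mathbb E\|\nabla W_\lambda(Y)\|\le\sqrt d\,\exp(-e^{cd})+2dNe^{-c_0d}\longrightarrow0\qquad(d\to\infty).$$
With probability tending to one, we therefore have $\|\nabla W_\lambda(Y)\|\le(1-\varepsilon)/2$ and $\operatorname{dist}(0,\mathcal D(W))>(1+\varepsilon)/2$. In that case the rule fails. ∎

**Remark 2.** The fast iterate in [1], with the slow variable frozen, averages the estimator (2). By Theorem 1(c), a polynomially decreasing smoothing parameter reaches the range needed for a uniform guarantee only after doubly exponentially many iterations.

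## V. Sample Complexity of Arbitrary Algorithms

We now allow any adaptive use of the oracle.

**Theorem 2.**

(a) For each $\varepsilon\in(0,1)$ there are $c,C>0$, depending on $\varepsilon$, such that for all large $d$,
$$e^{cd}\le n(d,\varepsilon,\sigma)\le e^{Cd}\quad\text{if }\exp(-e^{cd})\le\sigma\le1,$$
$$n(d,\varepsilon,\sigma)\le Cd\quad\text{if }\sigma\le\exp(-e^{Cd}).$$
In the first range, every algorithm with at most $e^{cd}$ queries has success probability at most $e^{-cd}$ on some $f$.

(b) Fix $d\ge6$, let $\varepsilon$ be sufficiently small, and let $0<\sigma\le1$. Then $n=n(d,\varepsilon,\sigma)$ satisfies
$$n\ln(10n/\sigma)\ge c_d\,\varepsilon^{-\lfloor d/2\rfloor}.$$
Conversely, $n\le d+1$ if $\ln(1/\sigma)\ge C_d\,\varepsilon^{-\lfloor d/2\rfloor}$.

The lower bounds use a standard coupling.

**Lemma 3.** Let $f_0$ be fixed, and let $W$ be a random function with $\mathbb P(|W(x)|>\tau)\le\beta$ for every $x$. The runs of an $n$-query algorithm on $f_0$ and on $f_0+W$ can be coupled so that the first run is independent of $W$, and the two runs differ with probability at most $n(\beta+\tau/\sigma)$.

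*Proof.* Condition on $W$ and use the same internal randomness in both runs. As long as all answers have agreed, the next query $x_i$ is the same. Couple the two Gaussian answers maximally, so that they differ with probability at most $\min\{1,|W(x_i)|/\sigma\}$.

The conditional law of the run on $f_0$ does not depend on $W$. Its queries are therefore independent of $W$, and each contributes at most $\beta+\tau/\sigma$ to the probability of a first disagreement. ∎

**Proof of Theorem 2.**

**Step 1: Lower bound in (a).** Take $W$ from Proposition 3, with $c=c_0/5$ and $N=\lceil2e^{cd}\rceil$. Apply Lemma 3 with $f_0=0$. The output on $f_0$ is independent of $W$, so it is $\varepsilon$-accurate for $W$ with probability at most $e^{-c_0d}$. With at most $e^{cd}$ queries, the average success probability on $W$ is thus at most
$$e^{-c_0d}+e^{cd}\big(Ne^{-c_0d}+\exp(-e^{cd})\big)\le e^{-cd}\tag{14}$$
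for large $d$.

**Step 2: Upper bounds in (a).** Suppose first that $\sigma\le1$. The function $\psi(z)=f(z)+2\|z\|^2$ attains its global minimum in $B(0,1/4)$, where it is 2-Lipschitz. Take an $\varepsilon^2/100$-net of this ball with at most $(51/\varepsilon^2)^d$ points. By averaging, estimate $\psi$ within $\varepsilon^2/100$ at all these points, with probability at least $2/3$. This takes $e^{Cd}$ queries.

The point $\hat z$ with the least estimate satisfies $\psi(\hat z)\le\min\psi+\varepsilon^2/25$. Following Ekeland [18], let $z$ minimize $\psi+\frac{2\varepsilon}5\|\cdot-\hat z\|$. Then $\|z-\hat z\|\le\varepsilon/10$ and $\operatorname{dist}(-4z,\partial f(z))\le2\varepsilon/5$. Hence $-4\hat z$ is $\varepsilon$-accurate.

For the second range, use Proposition 1 with accuracy $\varepsilon/2$ and $p=1/6$. If $C$ is large, then $\sigma\le\lambda$ almost surely. Given $(Y,\lambda)$, the difference quotient in (1) is a centered 1-Lipschitz function of $U$. By Gaussian concentration its fourth moment is at most 16; compare [19]. The Cauchy–Schwarz inequality gives
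$$\mathbb E\big[\|\tilde g\|^2\mid Y,\lambda\big]\le4(d+1)+\frac{\sigma^2d}{2\lambda^2}\le9d.$$
The average of $\lceil216d/\varepsilon^2\rceil$ copies of (2), all with the same $(Y,\lambda)$, is therefore within $\varepsilon/2$ of $\nabla f_\lambda(Y)$ with probability at least $5/6$.

**Step 3: Lower bound in (b).** On $f_0=0$, a correct algorithm returns a vector of norm at most $\varepsilon$ with probability at least $2/3$. Take $W$ from Proposition 2 with $N=\lceil\ln(10n/\sigma)\rceil$. By Lemma 3, the algorithm fails on $W$ with probability at least
$$\tfrac23-C_d\varepsilon^q-C_dnN\varepsilon^q-\tfrac1{10}.$$
This must be at most $1/3$, which gives $nN\ge c_d\varepsilon^{-q}$.

**Step 4: Upper bound in (b).** Use Proposition 1 with accuracy $\varepsilon'=\varepsilon/(2\sqrt d)$ and $p=1/6$. Let $e_1,\dots,e_d$ be the standard basis. The set $S$ contains the $d+1$ points
$$0,\qquad e_i\ \ (i\le q+1),\qquad e_{q+1}+e_i\ \ (i>q+1).$$
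Query their images in $Y+rS$. For each $i$, two of the queried points differ by $re_i$, and we form the corresponding difference quotient.

On the event (6), with $\varepsilon'$ in place of $\varepsilon$, each noiseless quotient is within $\varepsilon'/4$ of the $i$-th coordinate of $\nabla f_\lambda(Y)$. The vector of noiseless quotients is therefore $5\varepsilon/8$-accurate. The noise adds a vector of mean square norm $2\sigma^2/\lambda^2$. For large $C_d$ we have $\sigma\le\varepsilon\lambda/14$, so its norm exceeds $\varepsilon/4$ with probability at most $1/6$. ∎

The same construction limits what can be certified during optimization.

**Corollary 1.** Let $\varepsilon\in(0,1)$ and $0\le\ell<(1-\varepsilon)/2$. There is $c>0$ such that the following holds for large $d$ and $\sigma\ge\exp(-e^{cd})$. For every $\ell$-Lipschitz $f_0$ there is a random 1-Lipschitz $f$ such that the runs of any algorithm on $f_0$ and $f$ can be coupled so that, with probability at least $1-e^{-cd}$:

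1. the first $\lfloor e^{cd}\rfloor$ queries and answers coincide;
2. $\operatorname{dist}(0,\partial f(z))>\varepsilon$ for every $z\in B(0,1)$.

*Proof.* Take $W$ from Proposition 3 with accuracy $(\varepsilon+\ell)/(1-\ell)<1$, and with $c$ and $N$ as in Step 1 above. Put $f=f_0+(1-\ell)W$, so that $\partial f\subset B(0,\ell)+(1-\ell)\partial W$. Apply property (ii) with $g=0$, Lemma 3, and (14). ∎

Consequently, a stopping rule that is valid for all 1-Lipschitz functions cannot certify approximate Clarke stationarity in the interior of the feasible set in subexponential time. This holds on every instance $f_0$ as above, including one that is a strongly convex quadratic on the ball.

**Remark 3.** The lower bounds persist under three changes to the setting.

- *Smooth functions.* Convolve each realization of $W$ with a smooth kernel of sufficiently small support. The values change arbitrarily little. By upper semicontinuity and convexity of $\partial W$, the gradients on the ball stay in any prescribed neighborhood of $\mathcal D(W)$. So the hard functions can be taken to be $C^\infty$.
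- *Finite precision.* Suppose that the oracle rounds $f(x)$ to the nearest multiple of $\sigma$. It returns $0$ whenever $|W(x)|<\sigma/2$, so Steps 1 and 3 still apply. A method with polynomially many evaluations thus needs exponentially many bits per evaluation.
- *Small formulas.* For $\sigma\ge e^{-d}$, Step 1 only needs $N=O(d)$. The hard function can then be evaluated with $O(d^2)$ elementary operations.

## VI. Conclusion

Gaussian smoothing does approximate a nearby Clarke subgradient, uniformly over Lipschitz functions, once the point and the scale are randomized. The number of scales needed is of order $\varepsilon^{-\lfloor d/2\rfloor}$ in fixed dimension $d\ge6$, and it is exponential in $d$ at every fixed nontrivial accuracy. No estimator avoids an exponential cost unless the function values are doubly exponentially precise. For general Lipschitz functions, polynomial guarantees for Goldstein subgradients therefore cannot be extended to Clarke subgradients. The exact order of $\Lambda(d,\varepsilon)$ for $2\le d\le5$ remains open, as does the exact exponent of $1/\varepsilon$ in $n(d,\varepsilon,\sigma)$ at a constant noise level.
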